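# The Minimax Distortion of Consistent Private Release for Every Class of Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private query release when answers are computed by estimators and each query is judged by its own mean squared error. Wang, Ying and Zhang called the best worst-case value of this error the minimax distortion. Known optimality theorems do not determine it. They concern average error, assume a large database or an unbiased mechanism, or lose a power of the logarithm of the number of queries.

We determine the minimax distortion for every class of linear queries when the estimators are *consistent*, meaning that all answers come from one synthetic database with real weights. The formula splits the query matrix into two parts, adds the Rademacher complexity of one to the factorization norm of the other, and takes the best split for the worst distribution of rows. For a database of $n$ rows with $l$ binary attributes, it is tight up to a polynomial in $l$ and $\log(\epsilon n)$, however many queries there are. The mechanism has pure differential privacy, and the lower bound also holds for approximate differential privacy. We further show that adapting the factorization to the data can reduce the required database size quadratically, and that requiring consistency can destroy almost all accuracy.

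## I. Introduction

A curator of sensitive data often has to publish once and then serve a very large number of analysts. Differential privacy [1] limits what such a release may reveal about one individual. The remaining question is how accurate the analysts' answers can be.

Wang, Ying and Zhang [2] proposed a framework for this question with two features. First, an analyst may apply an estimator to the release instead of treating it as real data. Second, the release is judged by the largest mean squared error of any single query. They bounded the resulting minimax distortion for the class of all statistical queries as $n\to\infty$. They left open its joint dependence on the database size, the data universe and the privacy level, and asked for better mechanisms on large universes.

Their criterion differs sharply from the usual demand that all answers be accurate at once. Take all $\pm1$-valued queries on a universe of size $k$. A noisy histogram answers each one with error $O(\sqrt k/(\epsilon n))$, whereas simultaneous accuracy requires $\epsilon n=\Omega(k)$. A theory of the minimax distortion therefore cannot afford factors of $\log|\mathcal Q|$, where $\mathcal Q$ is the query class.

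Two families of mechanisms are available. Matrix mechanisms add noise to fixed linear measurements, and their error is governed by the factorization norm $\gamma_2$. Learning-based mechanisms approximate the database by a simpler one, and their error is governed by uniform convergence. Neither is always better. *For a given query class and database size, what is the smallest possible distortion, and which mechanism attains it?*

We answer this for linear queries and consistent estimators. Let $W$ be the query matrix and $t=\lfloor\epsilon n\rfloor$. Up to a polynomial in $\log(kt)$, the square root of the minimax distortion equals

$$
\frac1t\,\sup_{P}\ \min_{V}\ \Big\{\mathbb E\Big\|\sum_{i=1}^t\sigma_i(W-V)e_{Z_i}\Big\|_\infty+\gamma_2(V)\Big\}. \tag{1}
$$

Here the $Z_i$ are independent rows with law $P$, the $\sigma_i$ are independent uniform signs, and the columns of $V$ lie in the column space of $W$.

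### Contributions

1) We give an $\epsilon$-differentially private mechanism that attains (1). It first releases a distribution $P$ such that the database deviates from $P$ about as much as a sample of size $t$ would. It then runs a matrix mechanism designed for $P$.

2) We prove the matching lower bound for every $(\epsilon,\delta)$-differentially private mechanism with consistent answers, for $\delta\le 1/(12\epsilon n^2)$. The mechanism may be biased and may depend on the data in any way. Both bounds extend to estimators whose answer vectors lie in any prescribed space of quasi-polynomial dimension. For completely unrestricted estimators the upper bound still holds, but our lower bound loses $\log^2|\mathcal Q|$.

3) We derive three consequences:

- On an explicit class, the new mechanism needs $\epsilon n=\tilde O(\sqrt m)$, while every data-independent split in (1) needs $\epsilon n=\Omega(m)$.
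- On another class, consistency raises the distortion from $O(1/t)$ to $\tilde\Omega(1)$.
- For cut queries with consistent answers, independent noise on vertex pairs is nearly optimal even on very sparse graphs.

### Related Work

The matrix mechanism is due to Li et al. [3]. Edmonds, Nikolov and Ullman [4] showed that factorization norms characterize the average squared error once the database is sufficiently large. Nikolov and Tang [5] proved that correlated Gaussian noise is nearly optimal among unbiased mechanisms. These are the closest earlier results, and they correspond to the choice $V=W$ in (1).

Hardt and Talwar [6] began the geometric study of optimal mechanisms for a given query class. Nikolov, Talwar and Zhang [7] and Nikolov [8] treated small databases, with the squared error averaged over the queries. That average does not control the distortion, because the worst query may depend on the database. Błasiok et al. [9] obtained optimality results at constant accuracy, losing $\log|\mathcal Q|$ for the simultaneous error.

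Learning-based release goes back to [10], [11]. Fitzsimons [12] recently obtained the rate $\sqrt{\log k\log|\mathcal Q|/(\epsilon n)}$ under pure privacy. The choice $V=0$ in (1) recovers that rate only up to logarithmic factors. Abowd et al. [13] studied the same per-query criterion for point queries and their sum, and showed that nonnegative weights have a price. Our weights may be negative.

Our proofs use several existing ideas:

- The first stage is an exponential mechanism [14] in the form of tempered posterior sampling [15]. We analyze it through the optimality condition for maximum-likelihood mixtures [16].
- Lemma 2 is related to Talagrand's comparison theorems [17]. Its proof combines peeling, in the spirit of the spread lemma [18], with a rejection-sampling coupling from smoothed analysis [19].
- The noise in Lemma 3 is a flat-topped version of the $K$-norm noise of [6].
- Lemma 4 is a version of Pisier's bound on the Rademacher projection [20].

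### Paper Organization

Sections II and III give the model and the distortion. Section IV states and proves the main theorem, with four lemmas deferred to the appendices. Section V considers other estimators, Section VI gives applications, and Section VII concludes.

*Notation.* Logarithms are natural, and $c,C>0$ are absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$, $e_z$ for a standard basis vector, and $\|U\|_{\max}$ for the largest absolute entry of $U$. Distributions are identified with vectors, so $\langle P,f\rangle$ is the mean of $f$ under $P$.

## II. Model

The data universe $\mathcal D$ has $k\ge2$ elements. Rows with $l$ binary attributes give $k=2^l$. A database $x\in\mathcal D^n$ has empirical distribution $\bar x$. Two databases are neighbors if they differ in one row.

**Definition 1** ([1]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $x,x'$ and all events $S$,
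$$\mathbb P\{\mathcal M(x)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal M(x')\in S\}+\delta .$$
It is $\epsilon$-differentially private if this holds with $\delta=0$.

A finite class $\mathcal Q$ of linear queries is given by a matrix $W\in\mathbb R^{\mathcal Q\times\mathcal D}$, with $q(x)=(W\bar x)_q$. Subtracting a known constant from a query does not affect its error. We therefore fix a reference element $o\in\mathcal D$ and assume $We_o=0$. We also assume $W\ne0$.

The curator publishes $Y=\mathcal M(x)$, and query $q$ is answered by an estimator $\hat q(Y)$. Unlike [2], we do not require $Y$ to be a database with $n$ rows.

**Definition 2.** An *answer space* is a linear subspace $\mathcal A\subseteq\mathbb R^{\mathcal Q}$ containing the columns of $W$. Estimators *take values in* $\mathcal A$ if $(\hat q(Y))_{q\in\mathcal Q}$ always lies in $\mathcal A$. They are *consistent* if they take values in the column space $\mathcal C$ of $W$.

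Thus consistent answers have the form $W\hat w$ for a vector $\hat w\in\mathbb R^{\mathcal D}$ of row weights. Examples include the unbiased estimator of [2], every synthetic database used directly, and every least-squares reconstruction.

## III. Minimax Distortion

For an answer space $\mathcal A$, the minimax distortion is

$$
\mathfrak D^{\mathcal A}_{\epsilon,\delta}=\inf\ \max_{q\in\mathcal Q,\ x\in\mathcal D^n}\mathbb E\big[|\hat q(Y)-q(x)|^2\big].
$$

The infimum is over $(\epsilon,\delta)$-differentially private mechanisms and estimators with values in $\mathcal A$.

We express it through two functionals of a matrix $U$ whose columns are indexed by $\mathcal D$. The first is the factorization norm $\gamma_2(U)$. It is the least $\gamma$ for which $U=BA$, where the columns of $A$ have Euclidean norm at most $1$ and the rows of $B$ have Euclidean norm at most $\gamma$. It is a norm, and

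$$\gamma_2(U)\ge\|U\|_{\max},\qquad \gamma_2(U)\ge\frac{\|U\|_{\rm tr}}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}. \tag{2}$$

The second is the Rademacher complexity

$$
\operatorname{Rad}_{t,P}(U)=\mathbb E\Big\|\sum_{i=1}^t\sigma_iUe_{Z_i}\Big\|_\infty,\qquad Z_1,\dots,Z_t\overset{\rm iid}\sim P.
$$

It is a seminorm in $U$, and it is nondecreasing and subadditive in $t$.

**Definition 3.** With $V$ ranging over matrices whose columns lie in $\mathcal A$, put

$$
\kappa_t^{\mathcal A}=\sup_P\ \min_V\ \big\{\operatorname{Rad}_{t,P}(W-V)+\gamma_2(V)\big\}.
$$

Taking $P$ to be a point mass shows that $\kappa_t^{\mathcal A}\ge\|W\|_{\max}$.

## IV. Linear Queries

From now on, $0<\epsilon\le1$, $t=\lfloor\epsilon n\rfloor\ge2$ and $0\le\delta\le1/(12\epsilon n^2)$.

**Theorem 1.** *For every class of linear queries and every answer space $\mathcal A$,*

$$
\frac{c}{\log^2(2\dim\mathcal A)}\cdot\frac{\kappa_t^{\mathcal A}}{t}
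\ \le\ \sqrt{\mathfrak D^{\mathcal A}_{\epsilon,\delta}}
\ \le\ \sqrt{\mathfrak D^{\mathcal A}_{\epsilon,0}}
\ \le\ C\log^4(kt)\cdot\frac{\kappa_t^{\mathcal A}}{t}.
$$

Since $\dim\mathcal C\le k$, the theorem determines the distortion of consistent estimators up to a polynomial in $\log(kt)$. It also shows that, for these estimators, pure and approximate privacy differ by no more than such a factor.

### A. Upper Bound on the Minimax Distortion

For an even integer $s\ge2$, let $\mathcal P_s$ be the set of distributions $P$ with $P(z)\ge1/(2ks)$ for all $z$.

**Definition 4.** A random distribution $R$ on $\mathcal D$ with finitely many possible values is *$(s,P)$-concentrated* if

$$
\mathbb E\,e^{s\langle R,f\rangle}\le2\,\langle P,e^f\rangle^s\qquad\text{for all }f\in\mathbb R^{\mathcal D}.
$$

Without the factor $2$, the right side is the moment generating function of $s$ independent draws from $P$. The first lemma says that a private release can turn any prior into a posterior of this kind. It does not involve the queries.

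**Lemma 1.** *For every prior $\pi$ on $\mathcal D^n$ there is a $\frac{2s}{n}\log(2ks)$-differentially private mechanism, with finite range in $\mathcal P_s$, that has the following property. If $x\sim\pi$, then conditionally on the output $P$, the empirical distribution $\bar x$ is $(s,P)$-concentrated.*

The proof is in Appendix A. Concentration controls one linear functional at a time, and a union bound would bring back $\log|\mathcal Q|$. The next lemma, proved in Appendix B, avoids this.

**Lemma 2.** *Let $P\in\mathcal P_s$ and let $R$ be $(s,P)$-concentrated. Then every matrix $U$ satisfies*

$$
\big(\mathbb E\|U(R-P)\|_\infty^2\big)^{1/2}\le\frac{C\log^3(2ks)}{s}\big(\operatorname{Rad}_{s,P}(U)+\|U\|_{\max}\big).
$$

The second stage needs noise that gives pure privacy and has small variance in every direction. It is constructed in Appendix C.

**Lemma 3.** *Let $a_1,\dots,a_k$ span $\mathbb R^d$ and have Euclidean norm at most $1$. Let $\|\cdot\|_K$ be the norm with unit ball $K=\operatorname{conv}\{\pm a_1,\dots,\pm a_k\}$. There is a random vector $\eta$ whose log-density is $1$-Lipschitz for $\|\cdot\|_K$ and which satisfies*
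$$\mathbb E\langle b,\eta\rangle^2\le C\log(2k)\,\|b\|_2^2\qquad\text{for all }b\in\mathbb R^d .$$

We now build the mechanism. Write $\kappa=\kappa_t^{\mathcal A}$ and $L=\log(kt)$. If $t<16L$, answering $0$ has error at most $\|W\|_{\max}\le16L\kappa/t$, which suffices.

Otherwise, let $s$ be the largest even integer not exceeding $t/(8L)$. Then $s\ge t/(16L)$, and the mechanisms of Lemma 1 are $(\epsilon/2)$-differentially private.

For each $P$, let $V_P$ attain the minimum in Definition 3 and put $U_P=W-V_P$. Then

$$
\operatorname{Rad}_{s,P}(U_P)+\|U_P\|_{\max}\le\operatorname{Rad}_{t,P}(U_P)+\gamma_2(V_P)+\|W\|_{\max}\le2\kappa .
$$

By Lemmas 1 and 2, every prior admits a mechanism for which

$$\mathbb E\|U_P(\bar x-P)\|_\infty^2\le\tau^2,\qquad \tau=CL^4\kappa/t .$$

To remove the prior, assign to each finite-range $(\epsilon/2)$-differentially private mechanism its risk vector $\big(\mathbb E[\|U_P(\bar x-P)\|_\infty^2\mid x]\big)_{x\in\mathcal D^n}$. These vectors form a convex set. Suppose this set missed the open convex set of vectors with all coordinates below $2\tau^2$. A separating hyperplane would then give a prior under which every risk is at least $2\tau^2$, a contradiction. Hence one mechanism $\mathcal M_1$ has risk below $2\tau^2$ at every database.

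The release proceeds as follows.

1. Draw $P=\mathcal M_1(x)$.
2. Take an optimal factorization $V_P=BA$, restricted so that the columns of $A$ span their ambient space. Let $\eta$ be the noise of Lemma 3 for these columns. Release $P$ and $Y=A\bar x+\frac4{\epsilon n}\eta$. If $V_P=0$, release only $P$ and read $BY$ as $0$.
3. Answer with the vector $U_PP+BY$.

Replacing one row moves $A\bar x$ by at most $2/n$ in $\|\cdot\|_K$. So step 2 is $(\epsilon/2)$-differentially private for every $P$, and the whole release is $\epsilon$-differentially private. The matrices $B$ and $V_P$ have the same column space, so the answer vector lies in $\mathcal A$. Its error is

$$
-U_P(\bar x-P)+\frac4{\epsilon n}B\eta .
$$

Each coordinate has root mean square at most $\sqrt2\,\tau+C\sqrt{\log(2k)}\,\kappa/t$. This proves the upper bound in Theorem 1. ∎

*Remark.* The first stage comes from a minimax argument, and we make no claim about its running time.

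### B. Lower Bound on the Minimax Distortion

We extract the matrix $V$ from the mechanism, as the average effect of one row on the expected answers. Privacy bounds $\gamma_2(V)$. Accuracy bounds $\operatorname{Rad}_{t,P}(W-V)$ through the following lemma, proved in Appendix D.

**Lemma 4.** *Let $\xi_1,\dots,\xi_t$ be independent. Let $F(\xi)$ take values in the unit ball of a normed space of dimension $D$, with $\mathbb EF=0$. Then*

$$
\mathbb E\Big\|\sum_{i=1}^t\mathbb E[F\mid\xi_i]\Big\|\le8\lceil\log_2(2D)\rceil^2 .
$$

Fix a mechanism and estimators with values in $\mathcal A$ and distortion at most $\alpha^2$.

*Grouping the rows.* Put $g=\lfloor1/\epsilon\rfloor$, so that $gt\le n$. Given $y\in\mathcal D^t$, form a database by repeating each $y_i$ exactly $g$ times and filling the remaining rows with $o$. Let $M_y$ be the law of $n/g$ times the answer vector, and let $\mu(y)$ be its mean.

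This rescaled vector estimates $T(y)=\sum_iWe_{y_i}$. In each coordinate, its root mean squared error is at most

$$\beta=\alpha n/g\le3\alpha t .$$

In particular $\|\mu(y)-T(y)\|_\infty\le\beta$. By group privacy, $y\mapsto M_y$ is $(1,\delta')$-differentially private with $\delta'=eg\delta\le1/(4t^2)$.

*The effect of one row.* Fix $i$ and the other entries $y_{-i}$. Write $M_z$ for the law when $y_i=z$, and put $T_o=T(y_{-i},o)$. Let $\tilde M_z$ be the minimum of the measures $M_z$ and $eM_o$. Then $M_z-\tilde M_z$ has mass at most $\delta'$, and

$$
\mu(y_{-i},z)-\mu(y_{-i},o)=\int(a-T_o)\,d(\tilde M_z-M_o)(a)+\int(a-T_o)\,d(M_z-\tilde M_z)(a). \tag{3}
$$

Regard each integral as column $z$ of a matrix. Both matrices have their columns in $\mathcal A$.

Entry $(q,z)$ of the first matrix is the inner product in $L_2(M_o)$ of $(a-T_o)_q$ and $d\tilde M_z/dM_o-1$. These functions have norms at most $\beta$ and $e-1$. So the first matrix has $\gamma_2\le2\beta$.

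By Cauchy–Schwarz, the entries of the second matrix are at most $(\beta+\|W\|_{\max})/(2t)$ in absolute value. The left side of (3) is within $2\beta$ of $We_z$, so

$$\|W\|_{\max}\le4\beta+\tfrac14(\beta+\|W\|_{\max}).$$

Hence $\|W\|_{\max}\le6\beta$, and the entries of the second matrix are at most $4\beta/t$.

*Averaging.* Fix any distribution $P$. Let $\xi_i=(\sigma_i,Z_i)$ be as in the definition of $\operatorname{Rad}_{t,P}$. Set $(y_i^+,y_i^-)=(Z_i,o)$ if $\sigma_i=1$, and $(y_i^+,y_i^-)=(o,Z_i)$ otherwise. Define

$$
F(\xi)=\big[T(y^+)-\mu(y^+)\big]-\big[T(y^-)-\mu(y^-)\big]\in\mathcal A .
$$

Then $\|F\|_\infty\le2\beta$ and $\mathbb EF=0$. The vectors $y^+_{-i}$ and $y^-_{-i}$ have the same law. Averaging (3) over this law gives

$$
\mathbb E[F\mid\xi_i]=\sigma_i(W-V_i-V_i')e_{Z_i},\qquad\gamma_2(V_i)\le2\beta,\quad\|V_i'\|_{\max}\le4\beta/t,
$$

where the columns of $V_i$ lie in $\mathcal A$. With $d=\lceil\log_2(2\dim\mathcal A)\rceil$, Lemma 4 yields

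$$
\mathbb E\Big\|\sum_i\sigma_i(W-V_i)e_{Z_i}\Big\|_\infty\le(16d^2+4)\beta .
$$

The left side does not change when the matrices $V_i$ are permuted. By convexity, the bound survives replacing each $V_i$ by $V=\frac1t\sum_iV_i$. Therefore

$$
\operatorname{Rad}_{t,P}(W-V)+\gamma_2(V)\le22d^2\beta\le66d^2\alpha t .
$$

Taking the supremum over $P$ proves the lower bound in Theorem 1. ∎

## V. Generalization

### A. Estimators Beyond the Consistent Ones

Estimators of the form $\hat q(Y)=\sum_{j=1}^r\psi_j(q)\chi_j(Y)$, for arbitrary functions $\psi_j$ and $\chi_j$, take values in an answer space of dimension at most $r+k$. Theorem 1 is thus tight up to polylogarithmic factors whenever $r$ is quasi-polynomial in $kt$. This covers estimators that are polynomials of polylogarithmic degree in the coefficients of the query. It also covers releases with a separate weighted database for each of polynomially many subclasses.

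For $\mathcal A=\mathbb R^{\mathcal Q}$ the upper bound still has no dependence on $|\mathcal Q|$. A mechanism that beats it by more than a polylogarithmic factor must have answer vectors spanning a space of more than quasi-polynomial dimension.

### B. The Price of Consistency

Projecting the answers onto $\mathcal C$ never increases their total squared error, and a nearest point in the maximum norm at most doubles their simultaneous error. The minimax distortion behaves differently.

We use the following *first-visit bound* repeatedly. Let $J_1,\dots,J_t$ be independent and uniform on $[m]$, where $m\ge t$. Let $\phi_j$ be the sign $\sigma_i$ of the first sample with $J_i=j$, or an independent sign if there is none. The expected number of distinct values is $m(1-(1-1/m)^t)\ge t/2$. Later visits contribute mean zero, so $\mathbb E\sum_i\sigma_i\phi_{J_i}\ge t/2$.

**Lemma 5.** *Delete the column $o$ from $W$. Suppose a group of signed permutation matrices permutes the rows of $W$, and that only multiples of the identity commute with the whole group. If $P$ is uniform on $\mathcal D\setminus\{o\}$, then*
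$$\kappa_t^{\mathcal C}\ge\min\{\operatorname{Rad}_{t,P}(W),\ \gamma_2(W)\}.$$

*Proof.* Write $V=WJ$. Both terms in Definition 3 are convex in $J$ and invariant under conjugating $J$ by the group. Averaging over the group lets us take $J=\theta I$. The objective is then $|1-\theta|\operatorname{Rad}_{t,P}(W)+|\theta|\gamma_2(W)$. ∎

**Proposition 1.** *Let $\mathcal D=\{o\}\cup[t^3]$. Let $\mathcal Q$ consist of all $\{0,\pm1\}$-valued functions on $[t^3]$ with at most $t$ nonzero values, together with all $\pm t^{-1/2}$-valued functions on $[t^3]$. Unrestricted estimators achieve distortion $8/t$, whereas $\mathfrak D^{\mathcal C}_{\epsilon,\delta}\ge c/\log^4t$.*

*Proof.* For the first claim, answer the sparse queries from a histogram with Laplace noise of scale $2/\epsilon$, and answer the others by $0$.

For the second, apply Lemma 5 to the group of all signed permutations. The sparse queries and the first-visit bound give $\operatorname{Rad}_{t,P}(W)\ge t/2$. The other queries form a matrix with orthogonal columns, so (2) gives $\gamma_2(W)\ge t^{-1/2}\cdot t^{3/2}=t$. Now apply Theorem 1. ∎

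## VI. Applications

### A. The Factorization Must Depend on the Data

Exchanging the supremum and the minimum in (1) describes a simpler design. One splits $W$ in advance, handles one part by uniform convergence, and handles the other by a matrix mechanism. This can be quadratically worse.

Fix $m\ge2$ and a prime $r\in[m,2m]$. Let $F$ be the line–point incidence matrix of the projective plane of order $r$, which has $N=r^2+r+1$ points. A row is either $o$ or a pair $(u,j)$, where $u$ is a point and $j\in[m]$. For each line $\ell$ and each $\phi\in\{\pm1\}^m$, take the query

$$W\big((\ell,\phi),(u,j)\big)=F(\ell,u)\,\phi_j .$$

**Proposition 2.** *For $t\ge\sqrt m$ this class has $\mathfrak D^{\mathcal C}_{\epsilon,0}\le C\log^8(mt)\sqrt m/t$. For $t\le m$, every matrix $V$ satisfies*
$$\sup_P\operatorname{Rad}_{t,P}(W-V)+\gamma_2(V)\ge t/8 .$$

*Proof.* Fix $P$ and put $\theta=m^{1/4}t^{-1/2}\le1$. Call a point heavy if its mass exceeds $\theta^2/4$. Call a line heavy if its non-heavy points have total mass above $\theta$.

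There are at most $4/\theta^2$ heavy points. There are at most $2/\theta$ heavy lines, since $h=\lceil2/\theta\rceil$ of them would cover mass at least $h\theta-\binom h2\theta^2/4>1$.

Let $G$ keep the entries of $F$ whose point or line is heavy, and set the rest to zero. A $0$–$1$ matrix with $h$ nonzero rows, or with $h$ nonzero columns, has $\gamma_2\le\sqrt h$. Hence $\gamma_2(G)\le4/\theta$.

Define $V$ like $W$, with $G$ in place of $F$. Then $\gamma_2(V)\le4\sqrt m/\theta$. Its columns lie in $\mathcal C$, because $FF^{\mathsf T}=rI+\mathbf 1\mathbf 1^{\mathsf T}$ makes $F$ invertible.

The quantity $\operatorname{Rad}_{t,P}(W-V)$ is at most the expected maximum of $N$ binomial variables, each of mean at most $t\theta$. This is at most $(e-1)t\theta+\log N$. So $\kappa_t^{\mathcal C}\le Cm^{1/4}\sqrt t$, and Theorem 1 gives the first claim.

For the second claim, take any $V$ and define, with $\phi$ uniform,

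$$G(\ell,u)=\frac1m\sum_j\mathbb E_\phi\big[\phi_jV((\ell,\phi),(u,j))\big].$$

Bessel's inequality, applied to the left factor of $V$ as a function of $\phi$, gives $\gamma_2(G)\le\gamma_2(V)/\sqrt m$. Taking $P$ uniform on $\{u\}\times[m]$ and choosing $\phi$ by first visits gives

$$\sup_P\operatorname{Rad}_{t,P}(W-V)\ge\tfrac t2\|F-G\|_{\max}.$$

We may therefore assume $\|F-G\|_{\max}\le1/4$. The matrix $H=F-\frac{r+1}N\mathbf 1\mathbf 1^{\mathsf T}$ has operator norm $\sqrt r$. Its positive entries sum to $r^2(r+1)$, and its negative entries sum to $-r^2(r+1)$. By (2),

$$\tfrac12r^2(r+1)\le\langle H,G\rangle\le\sqrt r\,N\gamma_2(G).$$

Thus $\gamma_2(V)\ge\sqrt{mr}/4\ge t/4$. ∎

*Remark.* This class contains all sign queries on $m$ elements. By the packing bound of [6], simultaneous error below a small constant also requires $\epsilon n=\Omega(m)$ under pure privacy. Our mechanism attains any fixed distortion at $\epsilon n=\tilde O(\sqrt m)$.

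### B. Cut Function Release for Graphs

On graphs with $v$ vertices, randomized response answers each $(S,T)$-cut with error $O(v/\epsilon)$ [2]. One might hope for less on sparse graphs. Represent a directed multigraph with at most $n$ edges by $n$ rows, each an ordered pair of vertices or $o$.

**Proposition 3.** *For $v\ge2$ and consistent estimators, the optimal worst-case root mean squared error of a cut value lies between*
$$c\min\{n,v/\epsilon\}/\log^2v\qquad\text{and}\qquad C\min\{n,v/\epsilon\}.$$

*Proof.* For the upper bound, either answer $0$ or add Laplace noise to the count of every pair.

For the lower bound, use only edges from one set of $w=\lfloor v/2\rfloor$ vertices to a disjoint set of the same size. For sign vectors $a$ and $b$, the query $(i,j)\mapsto a_ib_j$ is a signed sum of four cuts. It therefore suffices to bound the error of these queries.

They are invariant under sign changes and permutations on either side. A matrix commuting with the sign changes is diagonal, and the permutations then make it scalar. So Lemma 5 applies.

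The $w^2$ columns are orthogonal, so $\gamma_2\ge w$ by (2). The first-visit bound with $b=\mathbf 1$ gives $\operatorname{Rad}_{t,P}\ge\frac12\min\{t,w\}$. Apply Theorem 1 and multiply by $n$. ∎

## VII. Conclusion and Future Work

For consistent estimators, one quantity gives the minimax distortion of every class of linear queries, jointly in the database size, the universe and the privacy level. It is attained by one private posterior sample followed by one matrix mechanism.

Three questions remain. We have not determined the distortion of completely unrestricted estimators on exponentially large classes, where Lemma 4 becomes too weak. Our theorem does not cover arbitrary classes of the row-dependent statistical queries of [2]. Finally, we do not know when the first stage can be made efficient.

## Appendix A: Proof of Lemma 1

For $P\in\mathcal P_s$, let
$$\Lambda_P(x)=e^{s\langle\bar x,\log P\rangle}=\prod_{i=1}^nP(x_i)^{s/n}.$$
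The convex hull of the vectors $(\Lambda_P(x))_{x\in\mathcal D^n}$ is compact. Hence some finite mixture $\Lambda=\sum_P\lambda(P)\Lambda_P$ maximizes $\mathbb E_\pi\log\Lambda(x)$.

Differentiating toward $\Lambda_{P'}$ gives

$$
\mathbb E_\pi\big[\Lambda_{P'}(x)/\Lambda(x)\big]\le1\qquad\text{for all }P'\in\mathcal P_s. \tag{4}
$$

The $\lambda$-average of the left side is $1$, so equality holds on the support of $\lambda$.

On input $x$, output $P$ with probability $\lambda(P)\Lambda_P(x)/\Lambda(x)$. Replacing one row changes the numerator and the denominator each by a factor of at most $(2ks)^{s/n}$. This gives the privacy claim.

By the equality case of (4), the posterior of $x$ given $P$ is $\pi(x)\Lambda_P(x)/\Lambda(x)$. Thus (4) says that $\mathbb E[\Lambda_{P'}(x)/\Lambda_P(x)\mid P]\le1$. Given $f$, choose

$$
P'=\Big(1-\frac1{2s}\Big)\frac{Pe^f}{\langle P,e^f\rangle}+\frac1{2ks}\in\mathcal P_s .
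$$

Since $(1-\frac1{2s})^s\ge\frac12$, we have $\Lambda_{P'}(x)/\Lambda_P(x)\ge\frac12e^{s\langle\bar x,f\rangle}\langle P,e^f\rangle^{-s}$. The lemma follows. ∎

## Appendix B: Proof of Lemma 2

Put $m=s/2$, $L=\log(2ks)$ and $b=\operatorname{Rad}_{s,P}(U)+\|U\|_{\max}$. We may assume $b>0$. Call a finitely valued random distribution $R$ *admissible* if it satisfies the weaker bound

$$
\mathbb E\,e^{s\langle R,f\rangle}\le4s^2\langle P,e^f\rangle^s\qquad\text{for all }f. \tag{5}
$$

By taking limits, $f$ may also take the value $-\infty$.

**Step 1: every admissible $R$ satisfies $\mathbb E\operatorname{Rad}_{m,R}(U)\le CL^2b$.**

Draw $R$, and then draw $Z_1,\dots,Z_m$ independently from $R$. For $S\subseteq\mathcal D$, let $N_S$ count the draws that lie in $S$. By (5),

$$\mathbb Ee^{N_S}\le\mathbb Ee^{m(e-1)R(S)}\le\mathbb Ee^{sR(S)}\le4s^2e^{2sP(S)}.$$

Let $G$ be any finitely valued random variable on the same probability space, and let $S_G$ be a set determined by $G$. Jensen's inequality gives $\mathbb E[N_{S_g}\mid G=g]\le\log(\mathbb Ee^{N_{S_g}}/\mathbb P\{G=g\})$. Therefore, with $H$ denoting entropy,

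$$
\mathbb EN_{S_G}\le H(G)+2s\,\mathbb EP(S_G)+\log(4s^2). \tag{6}
$$

For a multiset of points $z_i$, let $\varrho=\mathbb E_\sigma\|\sum_i\sigma_iUe_{z_i}\|_\infty$. This function is monotone and subadditive. We must bound $\mathbb E\varrho(Z_1,\dots,Z_m)$.

Let $I\subseteq[m]$ be a random index set, depending on the draws in any way. We will construct $I'\subseteq I$ such that

$$
\mathbb E\varrho(Z_{I\setminus I'})\le CLb,\qquad\mathbb E|I'|\le\tfrac34\mathbb E|I|+6\log s. \tag{7}
$$

This suffices. Start from $I=[m]$ and apply (7) $\lceil4\log s\rceil$ times. At most $1+24\log s$ indices remain in expectation, and each contributes at most $\|U\|_{\max}$.

*Blocks.* Put $N=|I|$. List $I$ in uniformly random order, and let $Z_{(1)},\dots,Z_{(N)}$ be the corresponding values. Cut the list into consecutive blocks of length $\ell=\lceil N/(8\log k)\rceil$, the last possibly shorter. There are at most $\lceil8\log k\rceil$ blocks.

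For a position $j\le N$, let $G_j$ consist of $N$, $j$ and the values preceding position $j$ in its block. Let $\nu$ be the conditional law of $Z_{(j)}$ given $G_j$, and define

$$
S_{G_j}=\{z:\nu(z)>16sP(z)/N\},\qquad\text{so that}\qquad P(S_{G_j})\le\frac N{16s}.
$$

*Coupling.* Put $r=\lceil16s/N\rceil$ and $\theta=1-\nu(S_{G_j})$. Take $r$ independent draws from $P$. Accept a draw $z$ with probability $\nu(z)\mathbf 1\{z\notin S_{G_j}\}/(rP(z))$, which is at most $1$.

Some draw is accepted with probability $1-(1-\theta/r)^r\in[\theta/2,\theta]$. The subprobability law of the first accepted draw is proportional to $\nu$ restricted to the complement of $S_{G_j}$, and so it is at most $\nu$.

We can therefore couple the $r$ draws with $Z_{(j)}$ so that the first accepted draw, when there is one, equals $Z_{(j)}$. In that case call position $j$ *captured*. Generate these auxiliary variables from their conditional law given $(G_j,Z_{(j)})$, using fresh randomness at each position. Let $I'$ be the set of uncaptured indices.

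*Captured positions.* Given $G_j$, the auxiliary variables at earlier positions of the block are independent of $Z_{(j)}$. Hence, given $N$, all auxiliary draws in one block are independent with law $P$. They number at most $\ell r\le17s$, and they contain the block's captured values as a sub-multiset.

Each block thus contributes at most $17\operatorname{Rad}_{s,P}(U)$ in expectation. This proves the first inequality in (7).

*Uncaptured positions.* Let $j^*$ be uniform on $[N]$ and put $G=G_{j^*}$. If $N=0$, let $G$ be a special symbol with $S_G=\emptyset$. Since the capture probability is at least $\theta/2$,

$$
\mathbb E|I'|\le\tfrac12\mathbb EN+\tfrac12\mathbb E\big[N\,\mathbf 1\{Z_{(j^*)}\in S_G\}\big].
$$

Condition on $Z_1,\dots,Z_m$, $I$, $j^*$ and the indices preceding $j^*$ in its block. The index at position $j^*$ is then uniform on at least $N/2$ elements of $I$. So the last term is at most $\mathbb EN_{S_G}$.

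We have $H(G)\le2\log(m+1)+\mathbb EN/8$ and $2s\,\mathbb EP(S_G)\le\mathbb EN/8$. Now (6) gives the second inequality in (7).

**Step 2: every admissible $R$ satisfies $\mathbb E\|U(R-P)\|_\infty\le CL^3b/s$.**

Put $R_0=R$. Given $R_j$, let $G$ be a list of $m$ independent draws from $R_j$, and set $R_{j+1}=\mathbb E[R_j\mid G]$. By Jensen's inequality, every $R_j$ is admissible.

Let $\bar G$ be the empirical distribution of $G$. Symmetrization gives

$$\mathbb E\|U(\bar G-R_j)\|_\infty\le\frac2m\,\mathbb E\operatorname{Rad}_{m,R_j}(U).$$

By conditional Jensen, the same bound holds for $\mathbb E\|U(\bar G-R_{j+1})\|_\infty$. Step 1 now yields

$$
\mathbb E\|U(R_j-R_{j+1})\|_\infty\le CL^2b/s. \tag{8}
$$

Next put $D_j=\mathbb E\,\mathrm{KL}(R_j\|P)$, so that $D_0\le L$. For each value of $G$, take $f=\log(R_{j+1}/P)$, which satisfies $\langle P,e^f\rangle=1$. Apply the Donsker–Varadhan inequality to the function $s\langle R_j,f\rangle$, comparing the conditional and unconditional laws of $R_j$. Using (5) and averaging over $G$ gives

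$$
sD_{j+1}\le I(R_j;G)+\log(4s^2)\le mD_j+\log(4s^2).
$$

The second inequality holds because the mutual information $I(R_j;G)$ is at most $\mathbb E\,\mathrm{KL}(R_j^{\otimes m}\|P^{\otimes m})$. Since $m=s/2$, after $J=\lceil\log_2s\rceil$ steps we have $D_J\le CL/s$.

It remains to compare $R_J$ with $P$. Let $u$ be a row of $U$ or of $-U$. Take $Z_1,\dots,Z_s$ independent with law $P$, and put
$$\Sigma=\sum_i\sigma_iu(Z_i),\qquad v=\mathbb E\Sigma^2=s\langle P,u^2\rangle .$$
Then $\mathbb E\Sigma^4\le3v^2+v\|U\|_{\max}^2$. If $v\ge\|U\|_{\max}^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt v/2$. In either case $v\le4b^2$.

Donsker–Varadhan, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives

$$
\langle R_J-P,u\rangle\le b\,\mathrm{KL}(R_J\|P)+\frac{\langle P,u^2\rangle}b\le b\,\mathrm{KL}(R_J\|P)+\frac{4b}s .
$$

The right side does not depend on $u$, so $\mathbb E\|U(R_J-P)\|_\infty\le CLb/s$. Adding (8) for all $j<J$ completes Step 2.

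**Step 3: the second moment.**

Let $R$ be $(s,P)$-concentrated, and put $X=\|U(R-P)\|_\infty\le2b$. If $\mathbb EX\le b/s^2$, then $\mathbb EX^2\le2b^2/s^2$.

Otherwise, reweight the law of $R$ by the density $X/\mathbb EX$, which is at most $2s^2$. The reweighted law is admissible. Applying Step 2 to both laws bounds both $\mathbb EX$ and $\mathbb EX^2/\mathbb EX$ by $CL^3b/s$. ∎

## Appendix C: Proof of Lemma 3

Let $B_2$ be the Euclidean unit ball and put $\rho=16\sqrt{d\log(2k)}$. Define

$$\psi(y)=\min\{u\ge0:y\in\rho B_2+uK\}.$$

This function is even, convex and $1$-Lipschitz for $\|\cdot\|_K$. Let $\eta$ have density proportional to $e^{-\psi}$.

Urysohn's inequality [20] states that a convex body $S$ satisfies $\operatorname{vol}(S)\le\operatorname{vol}(B_2)\,w(S)^d$, where $w(S)$ is the mean of its support function over the unit sphere. For a standard Gaussian vector $g$,

$$
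w(K)=\frac{\mathbb E\max_z|\langle a_z,g\rangle|}{\mathbb E\|g\|_2}\le\frac{\sqrt{2\log(2k)}}{\sqrt{d/2}} .
$$

It follows that $\operatorname{vol}(\rho B_2+uK)\le\operatorname{vol}(\rho B_2)\,e^{u/8}$, and hence

$$
\int e^{-\psi}=\int_0^\infty e^{-u}\operatorname{vol}(\rho B_2+uK)\,du\le\tfrac87\operatorname{vol}(\rho B_2).
$$

So $\eta$ lies in $\rho B_2$ with probability at least $7/8$, and it is uniform there.

Let $\|b\|_2=1$. Under the uniform law on $\rho B_2$, the second moment of $\langle b,\cdot\rangle$ is $\rho^2/(d+2)\le256\log(2k)$. By Chebyshev's inequality, the slab $S=\{y:|\langle b,y\rangle|\le64\sqrt{\log(2k)}\}$ contains $\eta$ with probability at least $\frac78\cdot\frac{15}{16}>\frac34$.

Borell's lemma [21] states that if a symmetric convex set $S$ has probability $\theta>1/2$ under a log-concave law, then for $u\ge1$ the complement of $uS$ has probability at most $\theta\big((1-\theta)/\theta\big)^{(u+1)/2}$. Integrating this tail gives $\mathbb E\langle b,\eta\rangle^2\le C\log(2k)$. ∎

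## Appendix D: Proof of Lemma 4

Let $F=\sum_{j\ge1}F_j$ be the Hoeffding decomposition by degree, so that $F_1=\sum_i\mathbb E[F\mid\xi_i]$. All norms below are in the space of square-integrable vector-valued functions.

By John's theorem, the given norm is within a factor $\sqrt D$ of a Euclidean norm. For that norm the $F_j$ are orthogonal. Hence $\|F_j\|\le\sqrt D$ for every $j$.

For $\rho\in[0,1]$, the function $\sum_j\rho^jF_j$ is the mean of $F$ after each coordinate is independently resampled with probability $1-\rho$. Its norm is therefore at most $1$.

Put $d=\lceil\log_2(2D)\rceil$. For $\rho\le1/2$, the terms with $j>d$ have total norm at most $2^{-d}\sqrt D\le1$. So the polynomial $\sum_{j\le d}\rho^jF_j$ has norm at most $2$ on $[0,1/2]$.

Markov's inequality for polynomials states that a real polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le4d^2\max|p|$ on $[0,1/2]$. Apply it after composing with a linear functional that norms $F_1$. The derivative at $0$ is $F_1$, so $\|F_1\|\le8d^2$. ∎
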